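# ON THE SUCCESSIVE TRANSFORMATION OF AN UNBOUNDED PROBABILITY DISTRIBUTION AND THE LIMITING WEIGHTS OF THE OPTIMUM GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction and summary.

This paper concerns the transformation
$$TP(d\lambda)=(\lambda-\mu)^2P(d\lambda)/V$$
of a distribution $P$ with mean $\mu$ and variance $V>0$. For $P$ of finite support, Akaike [1] proved that $T^{2k}P$ tends to a distribution with weights $p$ and $1-p$ at the two ends of the support, where $0<p<1$. The odd iterates tend to the distribution with these weights exchanged. This explains the zigzag of the optimum gradient method.

Pronzato, Wynn and Zhigljavsky [6], [7, Theorem 4] extended the theorem to every bounded support, and so to bounded operators. Forsythe [4] conjectured an analogue for the $s$-step method on matrices. Colbrook, Stepaniants and Townsend [3] have shown that it is true for $s\le3$ and false for $s\ge4$.

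These works leave two questions about the original theorem. The first is what happens for unbounded support. The proofs depend on the convergence of the variances, and these now tend to infinity. Convergence of gradient methods for unbounded operators is studied in [2] and [5], but we know of no published limit law in that case.

The second question is the value of $p$. Akaike's inequality, completed by Yu [8], confines it only to an interval. Every $p$ between $0.147$ and $0.853$ gives a stable cycle [7, Theorem 5]. For an ill-conditioned matrix this range alone leaves the number of iterations uncertain by a factor of about 2.

Let $P$ have moments $m_n$ of all orders. We say that $P$ has the *two-cycle property* if $T^{2k}P$ and $T^{2k+1}P$, standardized by their means and variances, converge weakly to two-point distributions of mean 0 and variance 1. In § 1 we prove the following.

* The property holds if and only if the ratio of consecutive variances tends to 1. If it holds and the support is unbounded, **both limiting weights are $1/2$** (Theorem 1).
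* It holds for every $P$ on $[0,\infty)$ with $m_{n-1}m_{n+1}/m_n^2\to1$ (Theorem 2). After translation this class contains all bounded distributions. It also holds for every log-concave density on the line (Theorem 3).
* For $P$ on $[0,\infty)$ such that $m_{n-1}m_{n+1}/m_n^2$ has a limit, the property holds *only* if that limit is 1 (Theorem 4).
* For $P$ on $[0,\infty)$ with $-\log P(\lambda>x)\sim\tau x^\alpha$, we locate the upper point, and for $\alpha\ge1$ the lower point too (Theorem 5).

In § 2 we deduce the zigzag for unbounded positive operators under the same moment condition. Since Theorem 2 is uniform, it also applies to matrices. For ill-conditioned problems satisfying the moment condition uniformly, Akaike's $p$ tends to $1/2$, and the factor 2 disappears (Theorem 7).

When the moment ratio has no limit, we do not obtain a necessary and sufficient condition in terms of $P$ alone.

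## § 1. Successive transformation of a distribution with moments of all orders.

Throughout, $P$ has positive variance and moments of all orders. It has mass on both sides of its mean, so $TP$ is again such a distribution. We write $P_k=T^kP$, with expectation $E_k$, mean $\mu_k$ and variance $V_k=\sigma_k^2$. In $L^2(P)$ define $u_0=1$ and
$$\lambda u_k=\mu_ku_k+\sigma_ku_{k+1}.\tag{1}$$
Then $P_k=u_k^2P$, $\|u_k\|=1$ and $(u_k,u_{k+1})=0$. Put
$$d_k=\mu_{k+1}-\mu_k,\qquad e_k=V_{k+1}-V_k,\qquad q_k=(\lambda-\mu_k)(\lambda-\mu_{k+1})-V_k,$$
and let $a_k<b_k$ be the zeros of $q_k$.

**LEMMA 1.** *We have*
$$E_kq_k=E_k\lambda q_k=0,\qquad E_kq_k^2=V_ke_k,\tag{2}$$
*so that $e_k\ge0$. For $l\ge k$,*
$$|\mu_l-\mu_k|\le\frac{V_l-V_k}{2\sigma_k}\quad\text{if } l-k \text{ is even},\tag{3}$$
$$|a_l-a_k|,\ |b_l-b_k|\le\frac{V_{l+1}-V_k}{\sigma_k},\tag{4}$$
$$d_l^2-d_k^2\le e_k+e_{l+1}+2\sum_{j=k}^{l-1}\frac{(V_{j+3}-V_j)^2}{V_j}.\tag{5}$$

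PROOF. Put $\Delta_k=\mu_{k+2}-\mu_k$. Insert (1) in both sides of $(\lambda u_j,u_k)=(u_j,\lambda u_k)$ for $j=k+1,k+2,k+3$. This gives in turn
$$(u_{k+2},u_k)=\frac{\sigma_k}{\sigma_{k+1}},\qquad \sigma_{k+2}(u_{k+3},u_k)=-\frac{\sigma_k\Delta_k}{\sigma_{k+1}},$$
$$\sigma_{k+3}(u_{k+4},u_k)=\frac{\sigma_k\{V_{k+1}+(d_k+\Delta_{k+1})\Delta_k\}}{\sigma_{k+1}\sigma_{k+2}}.$$
Hence $z_k=\sigma_{k+1}u_{k+2}-\sigma_ku_k=q_ku_k/\sigma_k$ is orthogonal to $u_k$ and $u_{k+1}$, and $\|z_k\|^2=e_k$. This is (2).

Both $z_{k+1}$ and $z_{k+2}$ are orthogonal to $u_{k+2}$. The part of $u_k$ orthogonal to $u_{k+2}$ has norm $\sqrt{e_k}/\sigma_{k+1}$. The Schwarz inequality for $(z_{k+1},u_k)$ and $(z_{k+2},u_k)$ therefore gives
$$|\Delta_k|\le\frac{\sqrt{e_ke_{k+1}}}{\sigma_k},\qquad |(d_k+\Delta_{k+1})\Delta_k-e_{k+1}|\le\frac{\sigma_{k+2}}{\sigma_k}\sqrt{e_ke_{k+2}}.$$
The first bound is at most $(V_{k+2}-V_k)/(2\sigma_k)$, and summation proves (3).

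The numbers $a_k,b_k$ are the eigenvalues of $\begin{pmatrix}\mu_k&\sigma_k\\ \sigma_k&\mu_{k+1}\end{pmatrix}$. Compare the matrices for $k$ and $l$, exchanging the diagonal entries of one if $l-k$ is odd. Corresponding entries differ by at most $(V_{l+1}-V_k)/(2\sigma_k)$, which gives (4).

Finally $d_{k+1}=\Delta_k-d_k$, so the second bound yields
$$d_{k+1}^2-d_k^2\le\Delta_k^2+2\Delta_k\Delta_{k+1}-2e_{k+1}+\frac{\sigma_{k+2}}{\sigma_k}(e_k+e_{k+2}).$$
With $W=V_{k+3}-V_k$ we have $|\Delta_k|,|\Delta_{k+1}|\le W/(2\sigma_k)$ and $\sigma_{k+2}/\sigma_k\le1+W/(2V_k)$. The right side is thus at most $e_k-2e_{k+1}+e_{k+2}+2W^2/V_k$. Summation proves (5). ∎

Note. The increase of $V_k$ is due to Akaike. For (2), and for a bound like (3) with a constant depending on the problem, see [3, Lemma 2.1], where earlier work of Zhuk is also credited.

We shall use the following consequence of (2).

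(∗) Suppose that $e_k/V_k\to0$ along some sequence, and that affine images of the $P_k$ converge, with all moments, to a distribution of positive variance. Then the limit has exactly two points, namely the limits of the images of $a_k$ and $b_k$.

Indeed, the coefficients of $q_k$ depend continuously on the first three moments, and the limiting quadratic vanishes almost everywhere.

**THEOREM 1.** *$P$ has the two-cycle property if and only if $\sigma_{k+1}/\sigma_k\to1$. If this holds and the support is unbounded, then $\sigma_k\to\infty$, $d_k=o(\sigma_k)$, and the standardized $P_k$ converge to the distribution with weight $1/2$ at each of $\pm1$.*

PROOF. If $V_k$ is bounded, then $\mu_{2k}$ and $\mu_{2k+1}$ converge by (3). Outside a fixed interval we then have $u_k^2\ge4^k$ for all $k$, so the support is bounded. Unbounded support therefore implies $V_k\to\infty$.

Suppose that $\sigma_{k+1}/\sigma_k\to1$, and put $s_k=d_k/\sigma_k$. If $V_k$ is bounded, $s_{2k}$ and $s_{2k+1}$ converge. If $V_k\to\infty$, apply (5) from $0$ to $l$. Since $(V_{j+3}-V_j)/V_j\to0$ and $\sum_{j<l}(V_{j+3}-V_j)\le3V_{l+2}$, we get $s_l\to0$.

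For $Y=(\lambda-\mu_k)/\sigma_k$, (2) gives
$$E_k(Y^2-s_kY-1)^2=e_k/V_k\to0.$$
Thus $E_kY^4$ is bounded. Along a parity on which $s_k\to s$, every limit distribution of $Y$ has mean 0 and variance 1 and is carried by the roots of $y^2-sy-1$. There is only one such distribution, and for $s=0$ it is the one stated.

Conversely, let the distribution of $Y$ under $P_k$ tend, along one parity, to a standardized two-point distribution $\Pi$. Then its distribution under $P_{k+1}$ tends to $y^2\Pi=T\Pi$, which again has variance 1. By hypothesis $(\lambda-\mu_{k+1})/\sigma_{k+1}$ also has a limit of variance 1 under $P_{k+1}$. Khinchin's theorem on convergence of types gives $\sigma_{k+1}/\sigma_k\to1$. ∎

To verify the criterion we must show that the mass lying beyond all previous means cannot become too small. For $k\ge1$ put
$$M_k=\max_{j<k}\mu_j,\qquad \pi_k=P_k(\lambda>M_k).$$

**LEMMA 2.** *For convex $h\ge0$ of polynomial growth, $V_{k+1}E_{k+2}h\ge V_kE_kh$. Further, let $i<k$, $\mu_i=M_k$, and $E_i\lambda^6,E_k\lambda^6\le K^6$. Then $\pi_k\ge c(V_i/K^2)^5$ with an absolute constant $c>0$.*

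PROOF. We use the sign argument familiar from Gauss quadrature. Let $\ell$ be the affine function agreeing with $h$ at $a_k$ and $b_k$. Then $q_k(h-\ell)\ge0$, so $E_kq_kh\ge0$ by (2). Hence
$$V_kV_{k+1}E_{k+2}h=E_k(q_k+V_k)^2h\ge V_k^2E_kh.$$

Now take $h=(\lambda-\mu_i)_+$. Hölder's inequality gives $2E_ih=E_i|\lambda-\mu_i|\ge V_i^{3/2}/(4K^2)$. By the first assertion, $V_iE_ih$ is at most $V_kE_kh$ if $k-i$ is even, and at most $V_kE_{k+1}h=E_k(\lambda-\mu_k)^2h$ if $k-i$ is odd. Both are at most $8K^3\pi_k^{1/2}$. ∎

For $P$ on $[0,\infty)$ let $\rho_n=m_{n+1}/m_n$. This sequence is nondecreasing and tends to the upper end $b\le\infty$ of the support. We call a family $\mathcal F$ of such distributions *regular* if
$$\inf_{\mathcal F}V_0>0,\qquad \sup_{\mathcal F}m_n<\infty\ \text{ for each }n,\qquad \sup_{\mathcal F}\rho_{n+1}/\rho_n\to1 .$$
A single $P$ is thus regular exactly when $m_{n-1}m_{n+1}/m_n^2\to1$.

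Fix a regular family until the end of the proof of Theorem 2. Positive constants $c,C$ depend only on $\mathcal F$, and all limits are uniform over $\mathcal F$. Since $m_1\ge m_2^2/m_3\ge c$, each $\rho_n$ is bounded over $\mathcal F$.

Let $n(x)$ be the number of $n\ge0$ with $\rho_n\le x$. It is finite exactly when $x<b$. As $x\to\infty$ with $x<b$, we have $n(x)\to\infty$ and $\rho_{n(x)+r}/x\to1$ for each fixed $r$. This has two consequences:

* $n((1+\eta)x)-n(x)\to\infty$ for each $\eta>0$.
* Under $R_x=\lambda^{n(x)}P/m_{n(x)}$ all moments of $\lambda/x$ tend to 1, so $\lambda/x\to1$ in every $L^r$.

For $x>M_k$, the derivative of $\log u_k^2$ with respect to $\log x$ is
$$t_k(x)=2\sum_{j<k}\frac{x}{x-\mu_j},$$
which decreases from $\infty$ to $2k$. Define
$$B_k=\min\{x>M_k:\ t_k(x)\le n(x)\}\quad(k\ge1),\qquad B_0=B_1.$$
The minimum exists because $M_k<b$ and $n$ is right-continuous, nondecreasing and unbounded. The sequence $B_k$ is nondecreasing and $B_k\ge\rho_{2k}$. Also $c\le B_1\le\max(2\mu_0,\rho_3)\le C$.

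**LEMMA 3.** *Fix $0<\eta<1$ and $r\ge0$. Uniformly in $k\ge1$:*

(i) *$E_k[(\lambda/x)^r;\ \lambda>(1+\eta)x]\to0$ as $x\to\infty$ with $x\ge B_k$;*

(ii) *$P_k(M_k<\lambda<(1-\eta)B_k)=o(\pi_k)$ as $B_k\to\infty$;*

(iii) *$B_{k+1}\le(1+\eta)x$ for all sufficiently large $x\ge B_k$, the threshold being independent of $k$ and $P$.*

PROOF. For $y<b$ write $P_k=wR_y$ on $(M_k,\infty)$. Then $\lambda w'/w=t_k(\lambda)-n(y)$.

(i) Take $y=(1+\eta/2)x$. If $y\ge b$ there is nothing to prove. Otherwise $w$ decreases on $[x,\infty)$. With $w_*=w((1+\eta)x)$ we have
$$1\ge w_*R_y[x,(1+\eta)x]=w_*(1-o(1)).$$
The expectation in question is at most $w_*$ times the same expectation under $R_y$, which tends to 0.

(ii) We may assume $M_k<(1-\eta)B_k$. Take $y=(1-\eta/2)B_k$, so that $w$ increases on $(M_k,B_k]$, and put $w_*=w((1-\eta)B_k)$. The probability in question is at most $w_*R_y(\lambda<(1-\eta)B_k)=o(w_*)$. On the other hand $\pi_k\ge w_*R_y[(1-\eta)B_k,B_k]\sim w_*$.

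(iii) We may assume $(1+\eta)x<b$. By (i), $\mu_k\le(1+\eta/2)x$ for large $x$. Therefore
$$t_{k+1}((1+\eta)x)\le n(x)+8/\eta\le n((1+\eta)x).\qquad∎$$

Taking for $x$ the larger of $B_k$ and a suitable constant, we obtain for all $k\ge0$
$$E_k\lambda^r\le C_rB_k^r,\qquad B_{k+1}\le CB_k.\tag{6}$$
By (iii), the first $B_k$ that reaches a level $x$ is asymptotic to $x$ as $x\to\infty$.

**LEMMA 4.** *The numbers $v_k=V_k/B_k^2$ and $\pi_k$ are bounded below by a positive constant.*

PROOF. Suppose that $B_j$ exceeds a suitable constant and $M_{j+1}\le B_j/4$. By Lemma 3 (ii), at least half of the mass $\pi_j$ lies in $\lambda\ge3B_j/4$, where $(\lambda-\mu_j)^2/V_j\ge1/(4v_j)$. Under these conditions, therefore,
$$\pi_{j+1}\ge\pi_j/(8v_j).\tag{7}$$

We first show that for all $k\ge1$
$$\pi_k\ge c\min_{i<k}v_i^5.\tag{8}$$
Choose $i<k$ with $\mu_i=M_k$, and a large constant $K$. Let $j_0$ be the first index with $B_{j_0}\ge KB_i$, or $j_0=k$ if there is none before $k$. Then $B_{j_0}\le CKB_i$, so $\pi_{j_0}\ge cv_i^5$ by (6) and Lemma 2.

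For $j_0\le j<k$ we have $M_{j+1}=\mu_i\le CB_j/K$. Since $\lambda\ge0$, the Schwarz inequality also gives
$$V_j=(\lambda u_j,u_{j+1})^2\le\mu_j\mu_{j+1}\le CB_j^2/K.$$
For $K$ large enough, (7) applies and gives $\pi_{j+1}\ge\pi_j$. This proves (8).

It remains to bound $v_k$ below. If this is impossible, there is a sequence of pairs $(P,l)$ with $v=v_l\to0$ and $v_j\ge v$ for all $j\le l$. As $V_l\ge c$, we have $B_l\to\infty$, and so $l\to\infty$.

Let $k$ be the first index with $B_k\ge B_l/5$. Then $\sigma_k\ge\sigma_l/5$. By (3), for all $j\le l$,
$$\mu_j\le B_{k+2}+\frac{V_l}{2\sigma_k}\le B_{k+2}+\tfrac52\sigma_l=(\tfrac15+o(1))B_l.$$
For $l-6\le j<l$ we have $B_j\sim B_l$, so eventually (7) applies with $v_j\le2v$. Together with (8) this gives
$$1\ge\pi_l\ge cv^5(16v)^{-6}\to\infty,$$
a contradiction. ∎

**THEOREM 2.** *Let $\mathcal F$ be regular. Consider any sequence of pairs $(P,k)$, $P\in\mathcal F$, along which $B_k\to\infty$, as happens whenever $\rho_{2k}\to\infty$. Then*
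$$\mu_k\sim\sigma_k\sim\sigma_{k+1}\sim B_k/2,$$
*and the distribution of $\lambda/\mu_k$ under $P_k$ tends, with all moments, to that with weight $1/2$ at each of $0$ and $2$. In particular every regular distribution has the two-cycle property.*

PROOF. By (6) and Lemmas 3 and 4, the distributions of $\lambda/B_k$ have bounded moments. Each of their limits as $B_k\to\infty$ is carried by $[0,1]$, has positive variance, and has an atom at 1. Hence (∗) shows that
$$B_k\to\infty\ \text{ and }\ e_k/B_k^2\to0\quad\text{imply}\quad b_k/B_k\to1.\tag{9}$$

Take pairs $(P,l)$ with $B_l\to\infty$ and $\sigma_l/B_l\to\theta$. For $0<t<1$ let $k(t)$ be the first index with $B_{k(t)}\ge tB_l$. By Helly's selection theorem we may assume that $\sigma_{k(t)}/B_l\to\varphi(t)$ for all $t$. The function $\varphi$ is nondecreasing and $ct\le\varphi(t)\le\theta$.

Let $t$ be a continuity point of $\varphi$. For each $t'>t$ we eventually have $k(t)+1\le k(t')$. Thus $e_{k(t)}=o(B_l^2)$, and (9) gives $b_{k(t)}/B_l\to t$. For continuity points $s<t$, inequality (4) now becomes
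$$t-s\le\frac{\varphi(t)^2-\varphi(s)^2}{\varphi(s)}.$$
It follows that $\varphi'\ge1/2$ wherever $\varphi$ is differentiable. Since $\varphi$ is monotone, $\theta\ge\int_0^1\varphi'\ge1/2$.

The only distribution on $[0,1]$ with variance at least $1/4$ has weight $1/2$ at each end. This proves the limit law and $\mu_k\sim\sigma_k\sim B_k/2$. As $B_{k+1}\sim B_k$, also $\sigma_{k+1}\sim\sigma_k$.

The last assertion follows from Theorem 1. For unbounded $P$ we have $\rho_{2k}\to\infty$, and for bounded $P$ the variances converge. ∎

We next allow both tails to be unbounded.

**THEOREM 3.** *Every distribution with a log-concave density on the real line has the two-cycle property.*

PROOF. We may assume that the support is unbounded and $\mu_0=0$. Write the density as $e^{-Q}$, with $Q$ convex, lower semicontinuous and possibly $+\infty$.

In this proof $B_k$ denotes the point where the density of $P_k$ is largest on $(M_k,\infty)$. Let $A_k$ be the corresponding point to the left of $\min_{j<k}\mu_j$, and put $D_k=B_k-A_k$. We argue on the right; the left is symmetric.

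*Concentration.* On $(M_k,\infty)$ write the density of $P_k$ as $e^{-U}$. The function $U+2k\log(\lambda-A_k)$ is convex, and $U$ is least at $B_k$. At a point $x=B_k+sD_k>M_k$ we therefore have
$$U(x)-U(B_k)\ge2k\{s-\log(1+s)\},\qquad U'(x)\ge\frac{2ks}{(1+s)D_k}\ \text{ if } s>0,$$
with the obvious reading where $U=\infty$.

Consider the part of $(M_k,\infty)$ separated from $B_k$ by $x$. Translating it by $B_k-x$ and using the convexity of $U$, we see that its mass is at most $\pi_ke^{U(B_k)-U(x)}$. Thus all but a fraction $o(1)$ of $\pi_k$ lies within $o(D_k)$ of $B_k$. The distributions of $(\lambda-A_k)/D_k$ have bounded moments, and their limits are carried by $[0,1]$. In particular $\sigma_k\le(\frac12+o(1))D_k$, so $D_k\to\infty$.

The same bound gives $\mu_k\le B_k+O(D_k/\sqrt k)$. The next step subtracts $2/(\lambda-\mu_k)$ from $U'$. Taking for $s$ a large multiple of $k^{-1/2}$, we conclude that
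$$0\le B_{k+1}-B_k=O(D_k/\sqrt k).$$
So $D_k$ is nondecreasing, and $D_j\sim D_k$ for $0\le j-k=O(k^{1/4})$.

*The zeros reach the ends.* The slope of $Q$ is eventually bounded below by a positive constant. Hence $U'\ge c$ beyond $M_k+Ck$, and so $B_k,\mu_k\le M_k+O(k)$. It follows that $D_k=O(k^2)$, and Lemma 2 gives $\pi_k\ge ck^{-20}$.

Let $J_k=[k,k+k^{1/4}]$ and $\eta>0$. Suppose that $b_j\le B_k-2\eta D_k$ for all $j\in J_k$. For $\lambda\ge B_k-\eta D_k$, $j\in J_k$ and large $k$ we then have
$$|u_{j+2}|=\frac{V_j+q_j}{\sigma_j\sigma_{j+1}}|u_j|\ge(1+\eta^2)\frac{\sigma_j}{\sigma_{j+1}}|u_j|.$$
The product of the factors $\sigma_j/\sigma_{j+1}$ over $j=k,k+2,\dots$ in $J_k$ is at least $ck^{-2}$. The mass of this half-line is at least $ck^{-20}$ at time $k$, so it would come to exceed 1. Therefore
$$\max_{j\in J_k}b_j-\min_{j\in J_k}a_j\ge(1-o(1))D_k.\tag{10}$$

*The ratio $V_k/D_k^2$ is bounded below.* Otherwise choose $l$ and $k$ as in the last part of Lemma 4, with $D$ in place of $B$. By (3), all $\mu_j$ with $j\le l$ lie within $o(D_l)$ of $[A_{k+2},B_{k+2}]$, an interval of length $(\frac15+o(1))D_l$. So do all $a_j,b_j$ with $j<l$. This contradicts (10) at the first index where $D$ reaches $D_l/2$.

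*The limit.* Define $\theta$, $k(t)$ and $\varphi$ as in Theorem 2, with $D$ in place of $B$. Let $t$ be a continuity point and $k=k(t)$. Over $O(k^{1/4})$ steps from $k$, the variance changes by $o(D_l^2)$. By (4) and (10), $b_k-a_k\ge(t-o(1))D_l$, and (∗) gives the reverse inequality. Since $(b_k-a_k)^2=d_k^2+4V_k$, we obtain
$$d_{k(t)}^2/D_l^2\to t^2-4\varphi(t)^2.$$
For continuity points $s<t$ put $\omega=\varphi(t)^2-\varphi(s)^2$. Inequality (5) becomes
$$t^2-s^2-4\omega\le6\omega^2/\varphi(s)^2.$$
Thus $(\varphi^2)'(s)\ge s/2$ almost everywhere, and $\theta^2\ge1/4$. Hence $\sigma_k\sim D_k/2\sim\sigma_{k+1}$, and Theorem 1 applies. ∎

Some condition on the tail is indispensable.

**THEOREM 4.** *Let $P$ on $[0,\infty)$ be unbounded and have the two-cycle property. Then $\rho_n^{1/n}\to1$, and for each $\eta>0$ the support meets $[x,(1+\eta)x]$ for all large $x$. Consequently, among distributions on $[0,\infty)$ for which $\rho_{n+1}/\rho_n$ has a finite or infinite limit, the two-cycle property holds if and only if that limit is $1$.*

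PROOF. By Theorem 1, $\log\sigma_k=o(k)$. By (3), $|\mu_{k+2}-\mu_k|\le C(\sigma_{k+2}-\sigma_k)$, so $\mu_k\le C\sigma_k$ after enlarging $C$. For $\lambda\ge2C\sigma_k$ we then have $u_k^2\ge(\lambda/2\sigma_k)^{2k}$. Since $\|u_k\|=1$,
$$m_{2k}\le(2C\sigma_k)^{2k}+(2\sigma_k)^{2k}=e^{o(k^2)}.$$
As $m_1^k\le\rho_k^k\le m_{2k}/m_1^k$, it follows that $\rho_k^{1/k}\to1$.

By Theorem 1 the support contains points $\lambda_k=\mu_k+(1+o(1))\sigma_k$. They tend to infinity, and $\lambda_{k+1}-\lambda_k=o(\sigma_k)=o(\lambda_k)$. This proves the second assertion. The last follows from the first and Theorem 2. ∎

Note. The property thus fails for every lognormal distribution. It also fails for every distribution with support $\{1,2,4,8,\dots\}$, however quickly the weights decrease.

The next theorem corresponds to Akaike's identification of the two limiting points.

**THEOREM 5.** *Let $P$ on $[0,\infty)$ satisfy $-\log P(\lambda>x)\sim\tau x^\alpha$ with $\tau,\alpha>0$, and let $a$ be the least point of its support. Then $P$ is regular, and*
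$$2\mu_k\sim\left(\frac{4I_\alpha k}{\tau}\right)^{1/\alpha},\qquad I_\alpha=\int_0^1\frac{s^{\alpha-1}}{2-s}\,ds.$$
*If $\alpha\ge1$, then $P_k[a,a+\eta]\to1/2$ for every $\eta>0$. If moreover $P\{a\}>0$, then $P_k\{a\}\to1/2$.*

PROOF. In $m_n=n\int_0^\infty x^{n-1}P(\lambda>x)\,dx$ substitute $x=(n/\tau\alpha)^{1/\alpha}s$. The leading exponent is $n(\log s-s^\alpha/\alpha)$, so by Laplace's method the integral concentrates at $s=1$. Hence $\rho_n\sim(n/\tau\alpha)^{1/\alpha}$. Thus $P$ is regular and $n(x)\sim\tau\alpha x^\alpha$.

Let $B_k$ be as in Theorem 2. Its definition gives $n(B_k-)\le t_k(B_k)\le n(B_k)$. Also $\mu_j/B_k=B_j/(2B_k)+o(1)$ uniformly for $j<k$. So $\beta_k=B_k^\alpha/k$ satisfies
$$\tau\alpha\beta_k=\frac1k\sum_{j<k}\frac4{2-B_j/B_k}+o(1),$$
and it lies between two positive constants.

Along a subsequence on which $\beta_k$ tends to its upper limit, $B_j/B_k\le(1+o(1))(j/k)^{1/\alpha}$ for $\sqrt k\le j<k$. Therefore
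$$\tau\alpha\limsup\beta_k\le\int_0^1\frac{4\,ds}{2-s^{1/\alpha}}=4\alpha I_\alpha.$$
The lower limit satisfies the reverse inequality in the same way. This proves the formula.

Let $\alpha\ge1$. Each $\mu_j$ exceeds $a$ and $\mu_j\to\infty$, so we may choose $a<a'<a''<\inf_j\mu_j$. Put
$$\Theta_k=P_k[a,a'],\qquad X_k=P_k(a''<\lambda\le\sigma_k)/\Theta_k.$$
We have $\Theta_{k+1}/\Theta_k\ge(\mu_k-a')^2/V_k\to1$, so $\Theta_k\ge e^{-o(k)}$. For large $k$, $|\lambda-\mu_k|\le\mu_k-a''$ on $(a'',\sigma_k]$. Hence
$$X_{k+1}\le\Big(1-\frac{a''-a'}{\mu_k}\Big)^2X_k+\frac{P_{k+1}(\sigma_k<\lambda\le\sigma_{k+1})}{\Theta_{k+1}}.$$
On $(\sigma_k,\sigma_{k+1}]$, the formula just proved gives $|\lambda-\mu_j|/\sigma_j\le1/2$ for $3k/4\le j\le k$. The last numerator is therefore at most $4^{-k/4}$, and the last term is summable. Since $\sum1/\mu_k=\infty$, we get $X_k\to0$.

By Theorem 2, $P_k(\lambda\le\sigma_k)\to1/2$. As $a''$ may be arbitrarily near $a$, the assertion on $[a,a+\eta]$ follows. Finally $u_k(\lambda)^2/u_k(a)^2$ decreases to 0 on $(a,a'']$, and dominated convergence gives the assertion on the atom. ∎

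## § 2. Application to the optimum gradient method

Let $S$ be a self-adjoint operator with a positive lower bound on a real Hilbert space. It may be unbounded. In [1] it is the matrix $A'PA$. The optimum gradient method for $Sx=f$ is
$$g_k=Sx_k-f,\qquad x_{k+1}=x_k-\gamma_kg_k,\qquad\gamma_k=\|g_k\|^2/(Sg_k,g_k).$$
We assume that $g_0$ is neither zero nor an eigenvector, and that it lies in the domain of every power of $S$.

Put $y_k=g_k/\|g_k\|$ and let $P$ be the spectral distribution of $y_0$. As in [1], induction shows that $\gamma_k=1/\mu_k$ and $y_k=(-1)^ku_k(S)y_0$. So $P_k$ is the spectral distribution of $y_k$.

**THEOREM 6.** *Let $P$ be regular and unbounded. Then there are orthonormal pairs $\xi_k,\zeta_k$ with*
$$y_k=\frac{\xi_k+(-1)^k\zeta_k}{\sqrt2},\qquad \|\xi_{k+1}-\xi_k\|+\|\zeta_{k+1}-\zeta_k\|\to0,$$
$$\|S\xi_k\|=o(\mu_k),\qquad\|S\zeta_k-2\mu_k\zeta_k\|=o(\mu_k).$$
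*If $P$ is as in Theorem 5 with $\alpha\ge1$ and $P\{a\}>0$, then $\xi_k$ converges in norm to an eigenvector with eigenvalue $a$.*

PROOF. Take $\xi_k=(y_k+y_{k+1})/\sqrt2$ and $\zeta_k=(-1)^k(y_k-y_{k+1})/\sqrt2$. We have
$$Sy_k=\mu_ky_k-\sigma_ky_{k+1},\qquad\|y_{k+2}-y_k\|^2=2-2\sigma_k/\sigma_{k+1}.$$
By Theorem 2, the numbers $\mu_k,\mu_{k+1},\sigma_k,\sigma_{k+1}$ are asymptotically equal. The displayed assertions follow by substitution.

For the last assertion, let $\xi$ be the normalized projection of $g_0$ on the eigenspace of $a$. All factors $1-a\gamma_j$ are positive, so $(y_k,\xi)=P_k\{a\}^{1/2}\to1/\sqrt2$. Hence $(\xi_k,\xi)\to1$. ∎

*The rate of convergence.*

Let $F_k=(S^{-1}g_k,g_k)$ be the error function. Since $F_k-F_{k+1}=\|g_k\|^2/\mu_k$,
$$1-\frac{F_{k+1}}{F_k}=\frac1{\mu_kE_k\lambda^{-1}}.\tag{11}$$
For a matrix, let $a$ and $b$ be the extreme eigenvalues present in $g_0$. Let $p$ be Akaike's limiting weight and $r=\lim F_{k+1}/F_k$. Kantorovich's upper bound for $r$ is $r^*=(b-a)^2/(b+a)^2$.

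**THEOREM 7.** *Consider a sequence of positive definite matrices and initial gradients whose spectral distributions form a regular family, with $b\to\infty$. Then*
$$p\to\frac12,\qquad\frac{1-r}{1-r^*}\to1.$$
*The hypothesis holds if these distributions are $P(\,\cdot\mid\lambda\le L)$ along a sequence $L\to\infty$, for one regular unbounded $P$.*

PROOF. For each problem choose an even $k$ so large that $\rho_{2k}\ge b/2$ and that $P_k(\lambda<\mu_k)$ is within $1/b$ of its limit $p$. Theorem 2 gives $p\to1/2$. By (11),
$$\frac1{1-r}=1+p(1-p)\frac{(b-a)^2}{ab}.$$
The value $r^*$ corresponds to $p=1/2$, so the second limit follows.

For the truncations, the moments converge to those of $P$. Only the last condition of regularity therefore needs proof. Denote their moment ratios by $\rho_n^L$, and suppose that $\rho^L_{n+1}/\rho^L_n\ge1+2\eta$ along a sequence with $n\to\infty$. Each single truncation is regular, so $L\to\infty$ along this sequence.

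Put $j=\min\{n,n(L/(1+\eta))\}$, where the function $n(\cdot)$ belongs to $P$. Then $j\to\infty$ and $\rho_j\le(1+o(1))L/(1+\eta)$. Under $\lambda^jP/m_j$ the variable $\lambda/\rho_j$ tends to 1 in $L^2$. Truncation therefore changes $\rho_j$ and $\rho_{j+1}$ only by factors $1+o(1)$, which forces $j<n$ eventually. But then $\rho_n^L\ge\rho_j^L\sim L/(1+\eta)$, while $\rho^L_{n+1}\le L$. This is a contradiction. ∎

Note. For an unbounded operator with $P$ as in Theorem 5 and $\alpha\ge1$, we have $E_k\lambda^{-1}\to1/(2a)$. Then (11) gives
$$1-\frac{F_{k+1}}{F_k}\sim\frac{2a}{\mu_k}\sim4a\left(\frac{\tau}{4I_\alpha k}\right)^{1/\alpha}.\tag{12}$$
To leading order, step $k$ thus has Kantorovich's worst rate for the interval $[a,2\mu_k]$.

*Numerical example*

For the density $e^{-\lambda}$ on $[0,\infty)$ we have $m_n=n!$. The first means and standard deviations, computed from these moments and rounded, are as follows.

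| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\mu_k$ | 1 | 3 | 4.2 | 5.524 | 6.877 | 8.242 |
| $\sigma_k$ | 1 | 2.236 | 3.842 | 5.256 | 6.648 | 8.034 |

Since $I_1=\log2$, Theorems 2 and 5 give $\mu_k\sim\sigma_k\sim(2\log2)k$, where $2\log2=1.386\ldots$. The last increments in the table are $1.365$ and $1.386$.

For an operator, take $S=-d^2/dt^2$ on $(0,\pi)$ with zero boundary values, and $g_0=\sum_{j\ge1}e^{-j^2}\sin jt$. Here $a=1$, $\alpha=1$ and $\tau=2$. In the limit, half of $\|g_k\|^2$ belongs to $\sin t$ and half to eigenvalues $(2\log2+o(1))k$. By (12), $F_k=k^{-2/\log2+o(1)}$. If only the first $N$ sine functions are kept, Theorem 7 gives $p\to1/2$ and $1-r\sim4/N^2$ as $N\to\infty$.

## REFERENCES

[1] Akaike, H. "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, 11, 1–16 (1959).

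[2] Caruso, N. and Michelangeli, A. "Convergence of the conjugate gradient method with unbounded operators," arXiv:1908.10110 (2019).

[3] Colbrook, M. J., Stepaniants, G. and Townsend, A. "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659 (2026).

[4] Forsythe, G. E. "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numer. Math.*, 11, 57–76 (1968).

[5] Lee, S. J. and Nashed, M. Z. "Gradient method for nondensely defined closed unbounded linear operators," *Proc. Amer. Math. Soc.*, 88, 429–435 (1983).

[6] Pronzato, L., Wynn, H. P. and Zhigljavsky, A. A. "Renormalised steepest descent in Hilbert space converges to a two-point attractor," *Acta Appl. Math.*, 67, 1–18 (2001).

[7] Pronzato, L., Wynn, H. P. and Zhigljavsky, A. A. "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," *Math. Program.*, 107, 409–438 (2006); arXiv:0802.4382.

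[8] Yu, T. "The essential best and average rate of convergence of the exact line search gradient descent method," arXiv:2305.09140 (2023).
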